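\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title[Reverse circulant matrices along a set of sizes]{Fluctuation of linear eigenvalue statistics of reverse circulant matrices along an arbitrary set of sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A single input sequence defines a reverse circulant matrix $RC_n$ of every size $n$. We study the linear eigenvalue statistics of these matrices as a process in $n$, for independent standardized entries with a common fourth moment and uniformly bounded moments of every order. For even polynomial test functions of degree at least four, we find the covariance between two sizes, in terms of their ratio and their greatest common divisor, and the almost sure upper envelope along every infinite set of sizes. The envelope has a phase transition as the set becomes denser. Along all integers it is $\tau\sqrt{2\log n}+(\rho+o(1))\sqrt{2\log\log n}$, with explicit $\tau,\rho>0$. We also show that the Kolmogorov distance between the spectral distribution and its limit, multiplied by $\sqrt{n/\log n}$, has an explicit almost sure upper limit which is the same for all such entries.
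\end{abstract}

\maketitle

\section{Introduction and main results}

For a symmetric matrix $M$ with eigenvalues $\lambda_1,\ldots,\lambda_n$, the linear eigenvalue statistic with test function $\phi$ is
$$\Tr\phi(M)=\sum_{k=1}^n\phi(\lambda_k).$$
Most limit theorems for it concern one large matrix. When matrices of all sizes are made from the same random variables, one can also ask how the statistic moves as the size increases.

For reverse circulant matrices, a single size is well understood. Bose and Mitra \cite{BM} found the limiting spectral distribution, and almost sure convergence is treated in \cite{BB}. Adhikari and Saha \cite{AS} proved a central limit theorem (CLT) for Gaussian entries. Maurya and Saha \cite{MS} extended it to general independent entries and even polynomials, and \cite{BMS} allows the entries to evolve as Brownian motions. Since the squared eigenvalues are periodogram ordinates, the CLTs of Fa\"y and Soulier \cite{FS} apply as well. None of these CLTs compares two sizes.

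Several sizes have been considered for other objects. Paquette and Zeitouni \cite{PZ} found an analogue of the law of the iterated logarithm for the largest eigenvalues of GUE minors. The work closest to ours is that of Chen, Fang and Zhang \cite{CFZ}. They proved that the $L^p$ norms of a random $\pm1$ polynomial, suitably normalized, converge to a continuous Gaussian process in the logarithm of the degree. The trace of a function of a reverse circulant matrix is a Riemann sum for an integral of this kind, and Deo and Chen \cite{DC} observed that such a sum and its integral can have different limiting variances.

We ask the following question. \emph{If the input sequence is drawn once, and the size runs through a given infinite set, how large does the statistic of \cite{MS} become?} For partial sums of independent variables this was answered by Weber \cite{W}. Here the answer is different, because one matrix is not a corner of the next.

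Let $\{x_i\}_{i\ge1}$ be independent real random variables with
\begin{equation}\label{cond}
\E x_i=0,\quad \E x_i^2=1,\quad \E x_i^4=\E x_1^4,\quad \sup_{i\geq1}\E|x_i|^k<\infty\ \text{ for every }k.
\end{equation}
We include the usual scaling in the matrix and write
$$RC_n=\frac1{\sqrt n}\begin{pmatrix}x_1&x_2&\cdots&x_n\\ x_2&x_3&\cdots&x_1\\ \vdots&\vdots&&\vdots\\ x_n&x_1&\cdots&x_{n-1}\end{pmatrix}.$$
Let $L_k$ be the Laguerre polynomials, orthonormal for $e^{-t}dt$ on $[0,\infty)$ and with $L_k(0)=1$. For an even real polynomial $Q(x)=\sum_{k=0}^dc_kL_k(x^2)$, put
$$w_Q(n)=\frac1{\sqrt n}\bigl\{\Tr Q(RC_n)-\E\Tr Q(RC_n)\bigr\}.$$
Let $b_k$ be the density of a sum of $2k$ independent uniform variables on $[-\frac12,\frac12]$, and let $\beta_k=b_k(0)$. Thus $\beta_2=\frac23$, $\beta_3=\frac{11}{20}$, and $0<\beta_k\le\frac23$ for $k\ge2$. Our first result describes finitely many sizes.

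\begin{theorem}\label{thm:cov}
Assume \eqref{cond}. Let $Q,Q'$ be even real polynomials with coefficients $c_k,c_k'$ as above. For $n\le m$ and $\nu=m/\gcd(n,m)$,
\begin{align*}
\Cov\bigl(w_Q(n),w_{Q'}(m)\bigr)={}&(\E x_1^4-1)c_1c_1'\Bigl(\frac nm\Bigr)^{\frac12}\\
&+2\sum_{k\ge2}c_kc_k'\Bigl(\frac nm\Bigr)^{k-\frac12}\sum_{s\in\mathbb Z}b_k(s\nu)+O(n^{-1/2}).
\end{align*}
Let $Q_1,\ldots,Q_\ell$ be even real polynomials, and let $n_1,\ldots,n_\ell\to\infty$ with bounded ratios. If the covariance matrix of $(w_{Q_i}(n_i))_{i\le\ell}$ converges, then this vector converges in distribution to the centred Gaussian vector with the limiting covariance.
\end{theorem}

For example, take $\pm1$ entries and $Q=x^4$. Then the correlation of $w_Q(n)$ and $w_Q(n+1)$ tends to $\frac23$. For $Q=x^6$, the limiting covariance of $w_Q(n)$ with $w_Q(2n)$ exceeds that with $w_Q(2n+1)$. In general the limiting variance is $\sigma^2=\rho^2+\tau^2$, where
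$$\rho^2=(\E x_1^4-1)c_1^2+2\sum_{k\ge2}\beta_kc_k^2,\qquad \tau^2=2\sum_{k\ge2}(1-\beta_k)c_k^2.$$
Neighbouring sizes share the part $\rho^2$, while the part $\tau^2$ is renewed at every step. Both are positive when $\deg Q\ge4$.

Now let $\cN$ be an infinite set of positive integers. Let $\cN_1,\cN_2,\ldots$ be the nonempty sets among $\cN\cap[2^j,2^{j+1})$, $j\ge0$, in increasing order. Define
$$h_r=\begin{cases}\sigma\sqrt{2\log(r|\cN_r|)}&\text{if }\rho^2\log|\cN_r|\le\tau^2\log r,\\[3pt]
\tau\sqrt{2\log|\cN_r|}+\rho\sqrt{2\log r}&\text{otherwise.}\end{cases}$$
Our main result needs no regularity or arithmetic condition on $\cN$.

\begin{theorem}\label{thm:env}
Assume \eqref{cond}, and let $Q$ be an even real polynomial of degree at least four. For every deterministic infinite set $\cN$,
$$\limsup_{r\to\infty}\frac{\max_{n\in\cN_r}w_Q(n)-h_r}{\sqrt{\log r}}=0\quad\text{almost surely.}$$
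\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:env}, almost surely,
$$\limsup_{n\to\infty}\frac{w_Q(n)-\tau\sqrt{2\log n}}{\sqrt{2\log\log n}}=\rho.$$
For fixed $0<\alpha\le1$ and $n_k=\lfloor\exp(k^\alpha)\rfloor$, almost surely,
$$\limsup_{k\to\infty}\frac{w_Q(n_k)}{\sqrt{2\log\log n_k}}=\begin{cases}\sigma/\sqrt\alpha&\text{if }\alpha\ge\rho^2/\sigma^2,\\ \rho+\tau\sqrt{1/\alpha-1}&\text{if }\alpha<\rho^2/\sigma^2.\end{cases}$$
\end{corollary}

For $\pm1$ entries and $Q=x^4$ we have $\rho^2=\frac{16}3$ and $\tau^2=\frac83$, so the transition is at $\alpha=\frac23$. The two expressions for $h_r$ are those for the ground state of Derrida's generalized random energy model with two levels \cite{D}. The scale $\sqrt{\log n}$ is familiar for arrays with independent rows \cite{HW}, although here each new size adds only one variable.

Our last result concerns the whole spectrum. Let $F_n$ be the empirical distribution function of the eigenvalues of $RC_n$, and let $F$ be the distribution function with density $|x|e^{-x^2}$. Put
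$$\psi_k(x)=\sgn(x)\int_0^{x^2}L_k(t)e^{-t}dt,\qquad
\mathcal K=\Bigl\{\sum_{k\ge2}z_k\sqrt{1-\beta_k}\,\psi_k:\ \sum_{k\ge2}z_k^2\le1\Bigr\}.$$

\begin{theorem}\label{thm:esd}
Assume \eqref{cond}. Let $\cN$ be a deterministic infinite set, and let $\gamma=\limsup_n\log|\cN\cap[1,n]|/\log n$. Almost surely, the functions
$$\Delta_n=\sqrt{n/\log n}\,(F_n-F),\qquad n\in\cN,$$
are relatively compact in the supremum norm, and their set of limit points is $\sqrt\gamma\,\mathcal K$. In particular, along all integers, almost surely,
$$\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,\sup_x|F_n(x)-F(x)|=\sup_x\Bigl(\sum_{k\ge2}(1-\beta_k)\psi_k(x)^2\Bigr)^{1/2}.$$
\end{theorem}

The last constant is positive, and it is less than $\frac12$ by Parseval's identity. Unlike the variance in the CLT, it does not involve $\E x_1^4$. When $\gamma=0$, Theorem \ref{thm:esd} says only that $\Delta_n\to0$. For such sets we have the exact envelope for polynomials alone.

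\begin{remark}
At $n=m$, Theorem \ref{thm:cov} differs slightly from the formula in the cited version of \cite{MS}. The factor $2-\one_{\{s=0\}}$ there should be $2$, since exchanging odd and even positions also preserves a vanishing alternating sum. As a check, take Gaussian entries. Up to two eigenvalues, $\Tr RC_n^4$ is then twice the sum of the squares of $\lfloor(n-1)/2\rfloor$ independent standard exponentials. So $\sigma^2=40$, in agreement with Theorem \ref{thm:cov}.
\end{remark}

Section \ref{sec:cov} splits the trace formula into a slow part and a fast part, estimates their joint Laplace transform, and proves Theorem \ref{thm:cov}. Section \ref{sec:env} proves Theorem \ref{thm:env} by the truncated second moment method used for random energy models. Section \ref{sec:esd} passes from polynomials to indicators and proves Theorem \ref{thm:esd}.

\section{Proof of Theorem \ref{thm:cov}}\label{sec:cov}

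We write $\|\cdot\|_q$ for the $L^q$ norm, where $q\ge2$ is arbitrary but fixed. Implied constants may depend on $q$, the moment bounds in \eqref{cond}, and other fixed parameters. Events indexed by $N$ have \emph{overwhelming probability} if their complements have probability $O(N^{-B})$ for every $B$. The martingale facts that we use can be found in \cite{HH}.

Following \cite{MS}, for $s\in\mathbb Z$ let
$$A_{2k,s}(n)=\Bigl\{(i_1,\ldots,i_{2k})\in\{1,\ldots,n\}^{2k}:\ \sum_{j=1}^{2k}(-1)^ji_j=sn\Bigr\}.$$
Let $A_{2k}(n)$ be the union over $s$. A prime denotes the subset of vectors with distinct entries. For a vector or set $I$ of indices, $x_I$ is the product of the corresponding variables. We take the following from \cite{AS}; see also \cite[Section 2]{MS}.

\begin{result}\label{res}
For $p\ge1$ and $k\ge2$,
$$\Tr RC_n^{2p}=n^{1-p}\sum_{I\in A_{2p}(n)}x_I,\qquad |A_{2k,s}(n)|=b_k(s)n^{2k-1}+O(n^{2k-2}).$$
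\end{result}

The second estimate is the leading term of the exact count given there, and it also holds for $A'_{2k,s}(n)$. Since $|A_{2k}(n)|=n^{2k-1}$, we have $\sum_sb_k(s)=1$. Also $b_k(s)=0$ for $|s|\ge k$.

A \emph{centred monomial} with support $W$ is a product $\prod_{i\in W}(x_i^{p_i}-\E x_i^{p_i})$ with $p_i\geq1$. Below, $|W|$ and the $p_i$ are always bounded.

\begin{lemma}\label{lem:mom}
Let $Y$ be a sum of $T$ centred monomials with bounded coefficients. If no support occurs more than $M$ times, then $\|Y\|_q^2=O(MT)$.
\end{lemma}

\begin{proof}
After equal monomials are collected, the sum of the squared coefficients is $O(MT)$. We show that this sum bounds $\|Y\|_q^2$ up to a constant, by induction on the number of factors. Grouping by the largest index gives
$$Y=\E Y+\sum_i\sum_p(x_i^p-\E x_i^p)Y_{i,p},$$
where $Y_{i,p}$ depends on $x_1,\ldots,x_{i-1}$ and has fewer factors. The inequalities of Burkholder and Minkowski give $\|Y-\E Y\|_q^2\le C\sum_{i,p}\|Y_{i,p}\|_q^2$, which completes the induction.
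\end{proof}

Put $U_1(n)=-n^{-1/2}\sum_{i\le n}(x_i^2-1)$ and $V_1(n)=0$. For $k\ge2$ define the \emph{slow} and \emph{fast} parts
$$U_k(n)=\frac{(-1)^k}{k!\,n^{k-1/2}}\sum_{I\in A'_{2k,0}(n)}x_I,\qquad
V_k(n)=\frac{(-1)^k}{k!\,n^{k-1/2}}\sum_{s\ne0}\ \sum_{I\in A'_{2k,s}(n)}x_I.$$
They are bounded in $L^q$ by Lemma \ref{lem:mom}. For $\pm1$ entries, the slow parts correspond to the Laguerre modes of \cite{CFZ}. The equation with $s=0$ does not involve $n$, so Lemma \ref{lem:mom} also shows that
\begin{equation}\label{mart}
n^{k-1/2}U_k(n)\ \text{is a martingale in $n$, with increments $O(n^{k-1})$ in $L^q$.}
\end{equation}

\begin{lemma}\label{lem:split}
For $k\ge1$, $\ \|n^{-1/2}\Tr L_k(RC_n^2)-U_k(n)-V_k(n)\|_q=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
In the trace formula, fix the partition of $\{1,\ldots,2p\}$ that records which entries of $I$ are equal. Suppose it has $b$ blocks, of which $u$ are singletons. In every other block, write the power of $x_i$ as its mean plus its centred part, and expand. Fix the $j$ blocks in which the centred part is chosen.

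The resulting portion $Y$ of $n^{-1/2}\Tr RC_n^{2p}$ is $n^{1/2-p}$ times a sum as in Lemma \ref{lem:mom}, with $M=O(n^{b-u-j})$. Call it negligible if $\|Y\|_q^2=O(1/n)$. Call a block of size two odd-even if its positions have opposite parities.

\smallskip
\noindent\textbf{Case I: $u\ge1$.} The congruence determines the value of one singleton. Hence $T=O(n^{b-1})$ and $\|Y\|_q^2=O(n^{2b-u-2p-j})$. We have $2b-u\le2p$, with equality only if all other blocks are pairs. So $Y$ is negligible unless this holds and $j=0$. If some pair is not odd-even, its value enters the congruence with coefficient $\pm2$. Then $M=O(n^{b-u-1})$, and $Y$ is again negligible.

There remain the partitions with $2k$ singletons and $p-k$ odd-even pairs. Their number is $\binom pk^2(p-k)!$. The singleton values form a vector in $A'_{2k}(n)$, which is empty for $k=1$. For each such vector, the pairs can be filled in the same number $n^{p-k}(1+O(1/n))$ of ways. For $k\ge2$ the total contribution is therefore $p!(-1)^k\binom pk(U_k(n)+V_k(n))$, up to a negligible term.

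\smallskip
\noindent\textbf{Case II: $u=0$.} Now $b\le p$. We have $T=O(n^{p-1})$, except for the $p!$ partitions into odd-even pairs, where $T=n^p+O(n^{p-1})$. The terms with $j=0$ add up to $p!\sqrt n+O(n^{-1/2})$. For $j\ge1$ we have $\|Y\|_q^2=O(n^{1-p-j}T)$. Only $j=1$ with an odd-even pairing survives, and these terms give $-p\,p!\,U_1(n)$ up to a negligible term.

\smallskip
Together, the two cases give
$$n^{-1/2}\Tr RC_n^{2p}=p!\Bigl(\sqrt n+\sum_{k=1}^p(-1)^k\binom pk\bigl(U_k(n)+V_k(n)\bigr)\Bigr)$$
up to a negligible term. Since $t^p=p!\sum_{k=0}^p(-1)^k\binom pkL_k(t)$, the lemma follows by induction on $p$.
\end{proof}

\begin{definition}
Fix $A$. A polynomial in at most $AN$ independent variables satisfying \eqref{cond} is \emph{admissible at scale $N$} if it has the form
$$Y=\sum_ia_i(x_i^2-1)+\sum_{S\in\mathcal S}a_Sx_S,$$
where $\mathcal S$ is a family of sets of indices and
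\begin{enumerate}
\item[(i)] $|a_i|\le AN^{-1/2}$, $\ 4\le|S|\le A$ and $|a_S|\le AN^{-(|S|-1)/2}$;
\item[(ii)] for every $l$, each set of size $l-1$ lies in at most $A$ members of $\mathcal S$ of size $l$.
\end{enumerate}
\end{definition}

If $n/N$ is bounded above and below, then $U_k(n)$ and $V_k(n)$ are admissible for a suitable $A$. Indeed, the missing index in (ii) solves one of boundedly many linear equations. A combination of boundedly many admissible polynomials with bounded coefficients is admissible with a larger $A$.

\begin{lemma}\label{lem:lap}
Fix $A$, and let $\mathcal Y_N$ be a family of at most $N^A$ admissible polynomials at scale $N$. There are events $\mathcal G_N$ of overwhelming probability such that
$$\E\bigl[e^{tY};\mathcal G_N\bigr]=(1+o(1))\exp\bigl(t^2\,\E Y^2/2\bigr),$$
uniformly for $Y\in\mathcal Y_N$ and real $t$ with $|t|\le A\sqrt{\log N}$.
\end{lemma}

We postpone its proof to the end of the section.

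\begin{proof}[Proof of Theorem \ref{thm:cov}]
Slow or fast parts with different $k$ are orthogonal, and
$$\E\,U_1(n)U_1(m)=(\E x_1^4-1)(n/m)^{1/2}.$$
Let $k\ge2$. The covariance of the sums over $A'_{2k,s}(n)$ and $A'_{2k,s'}(m)$ counts the pairs consisting of a vector in the first set and a permutation that carries it into the second set.

There are $k!^2$ permutations that preserve the parity of every position, and they require $sn=s'm$. Another $k!^2$ reverse every parity, and they require $sn=-s'm$. Any other permutation imposes two independent linear equations, and so contributes $O(n^{2k-2})$. The equation $sn=\pm s'm$ has an integer solution $s'$ exactly when $\nu$ divides $s$. Hence, by Result \ref{res}, with errors $O(1/n)$,
\begin{equation}\label{cov}
\begin{gathered}
\E\,U_k(n)U_k(m)=2\beta_k(n/m)^{k-1/2},\qquad \E\,U_k(n)V_k(m)=\E\,V_k(n)U_k(m)=0,\\
\E\,V_k(n)V_k(m)=2(n/m)^{k-1/2}\sum_{s\ne0}b_k(s\nu).
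\end{gathered}
\end{equation}
The covariance formula now follows from Lemma \ref{lem:split}.

By the same lemma, a fixed linear combination of the $w_{Q_i}(n_i)$ differs by $o(1)$ in $L^2$ from an admissible polynomial $Y$ at scale $N=n_1$. By Lemma \ref{lem:lap}, the moment generating function of $Y$ conditioned on $\mathcal G_N$ converges to the required Gaussian one. The Cram\'er--Wold device finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lap}]
Write $\E_i$ for conditional expectation given $x_1,\ldots,x_{i-1}$. Then $Y$ is the sum of the martingale differences
$$D_i=a_i(x_i^2-1)+x_iB_i,\qquad B_i=\sum_{\max S=i}a_Sx_{S\setminus\{i\}}.$$
By (ii), a set of size $j<l$ lies in $O(N^{l-1-j})$ members of $\mathcal S$ of size $l$. So Lemma \ref{lem:mom} gives $\|D_i\|_q=O(N^{-1/2})$, and $\E Y^2=O(1)$. We claim that
$$\Gamma=\sum_i\E_iD_i^2=\sum_ia_i^2(\E x_i^4-1)+2\sum_ia_i(\E x_i^3)B_i+\sum_iB_i^2$$
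satisfies
\begin{equation}\label{qv}
\|\Gamma-\E Y^2\|_q^2=O(1/N).
\end{equation}
In the middle sum, the sets of size $l$ give $T=O(N^{l-1})$ and $M=O(1)$, with coefficients $O(N^{-l/2})$. This is within \eqref{qv}.

The last sum runs over pairs $S,S'$ with the same maximum $i$. Writing $x_t^2=1+(x_t^2-1)$ produces centred monomials with supports $(S\triangle S')\cup J$, where $J\subseteq(S\cap S')\setminus\{i\}$. Fix
$$|S|=l,\qquad|S'|=l',\qquad|S\cap S'|=g,\qquad|J|=j\le g-1.$$
A support splits into $S\setminus S'$, $S'\setminus S$ and $J$ in boundedly many ways. After that, $l-g+j$ elements of $S$ are known, and $S$ determines $S'$. Hence $M=O(N^{g-1-j})$. The squared coefficients are $O(N^{2-l-l'})$.

For $S\ne S'$, suppose by symmetry that $S'\not\subseteq S$. Choosing $S$ and then $S'$ gives $T=O(N^{l+l'-2-g})$, so the squared norm is $O(N^{-1-j})$. For $S=S'$ we have $T=O(N^{l-1})$, so the squared norm is $O(N^{-j})$. The terms with $S=S'$ and $j=0$ are constants. Since $\E\Gamma=\E Y^2$, this proves \eqref{qv}.

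Next, let $\bar D_i$ be $D_i\one\{|D_i|\le N^{-1/3}\}$ minus its conditional mean. Then $\|D_i-\bar D_i\|_2=O(N^{-B})$ for every $B$. Let $\tilde Y$ be the sum of those $\bar D_i$ for which
$$\sum_{j\le i}\E_j\bar D_j^2\le\E Y^2+N^{-1/3}.$$
This condition is predictable. Let $\tilde\Gamma$ be the sum of the corresponding conditional variances, so that $\tilde\Gamma\le\E Y^2+N^{-1/3}$ always. By \eqref{qv} and Markov's inequality, the event
$$\mathcal G_N=\bigl\{|\tilde Y-Y|\le N^{-1}\text{ and }|\tilde\Gamma-\E Y^2|\le N^{-1/3}\text{ for all }Y\in\mathcal Y_N\bigr\}$$
has overwhelming probability.

For $|t|\le2A\sqrt{\log N}$, Taylor's formula gives
$$\log\E_ie^{t\bar D_i}=\tfrac12t^2\,\E_i\bar D_i^2\,\bigl(1+O(|t|N^{-1/3})\bigr).$$
The exponential martingale has mean one, so $\E\exp(t\tilde Y-t^2\tilde\Gamma/2)=1+o(1)$. In particular $\E e^{2t\tilde Y}\le N^{O(1)}$ for $|t|\le A\sqrt{\log N}$. For these $t$, the Cauchy--Schwarz inequality shows that the complement of $\mathcal G_N$ contributes $o(1)$ to $\E\exp(t\tilde Y-t^2\tilde\Gamma/2)$. On $\mathcal G_N$ the exponent is $tY-t^2\E Y^2/2+o(1)$. This proves the lemma.
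\end{proof}

\section{Proof of Theorem \ref{thm:env}}\label{sec:env}

Let $\deg Q=2d$, and put $U=\rho^{-1}\sum_{k\ge1}c_kU_k$ and $V=\tau^{-1}\sum_{k\ge2}c_kV_k$. By Lemma \ref{lem:split} and the Borel--Cantelli lemma,
\begin{equation}\label{dec}
w_Q(n)=\rho U(n)+\tau V(n)+o(1)\quad\text{almost surely.}
\end{equation}
For $N\le n,m\le2N$, \eqref{cov} gives, with errors $O(1/N)$,
\begin{equation}\label{orth}
\begin{gathered}
\E\,U(n)^2=\E\,V(n)^2=1,\qquad\E\,U(n)V(m)=0,\\
\E\,V(n)V(m)=0\quad\text{if }0<|m-n|\le N/d.
\end{gathered}
\end{equation}
The last relation holds because $\gcd(n,m)\le|m-n|$, which forces $\nu\ge d$.

For $0\le u\le v$ define
\begin{equation}\label{H}
\begin{aligned}
H(u,v)&=\max\{\rho a+\tau b:\ 0\le a\le u,\ b\ge0,\ a^2+b^2\le v^2\}\\
&=\min_{0\le s\le\rho}\bigl\{(\rho-s)u+\sqrt{s^2+\tau^2}\,v\bigr\}.
\end{aligned}
\end{equation}
The maximum is at most the minimum by the Cauchy--Schwarz inequality. If $\rho v\le\sigma u$, both equal $\sigma v$: take $(a,b)=(\rho,\tau)v/\sigma$ and $s=\rho$. Otherwise both equal $\rho u+\tau\sqrt{v^2-u^2}$: take $a=u$, $b=\sqrt{v^2-u^2}$ and $s=\tau u/b$. The second line of \eqref{H} shows that moving both arguments by $\delta$ changes $H$ by at most $2\sigma|\delta|$.

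\begin{proof}[Proof of Theorem \ref{thm:env}]
Let $N=N_r$ be the power of two with $\cN_r\subseteq[N,2N)$, so $N\ge2^{r-1}$. Put
$$u=\sqrt{2\log r},\qquad v=\sqrt{2\log(r|\cN_r|)}.$$
Then $h_r=H(u,v)$ and $v=O(\sqrt{\log N})$. Fix $0<\varepsilon<1$, and let $r$ be large.

\smallskip
\noindent\textbf{Step I: the upper bound.} Let $Y$ be admissible with $\E Y^2=1+O(1/N)$. For $0\le t=O(\sqrt{\log N})$, Lemma \ref{lem:lap} gives
\begin{equation}\label{tail}
\Prob(Y>t)\le2e^{-t^2/2}+O(N^{-10}).
\end{equation}
Divide $[N,2N]$ into $O(r^\varepsilon)$ intervals with integer endpoints and length at most $Nr^{-\varepsilon}$. By \eqref{tail}, $U\le(1+\varepsilon)u$ at all endpoints, except with probability $O(r^{-1-\varepsilon})$. By \eqref{mart} and the inequalities of Burkholder and Doob, the oscillation of $U$ on each interval is $O(r^{-\varepsilon/2})$ in $L^q$. Taking $q$ large, all these oscillations are at most one, except with probability $O(r^{-2})$. So, almost surely,
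\begin{equation}\label{up1}
\max_{n\in\cN_r}U(n)\le u+2\varepsilon u\quad\text{for all large }r.
\end{equation}

Let $s$ attain the minimum in \eqref{H}. We have $|\cN_r|e^{-(v+\varepsilon u)^2/2}\le r^{-1-2\varepsilon}$. Hence \eqref{orth}, \eqref{tail} and a union bound give, almost surely,
\begin{equation}\label{up2}
\max_{n\in\cN_r}\bigl(sU(n)+\tau V(n)\bigr)\le\sqrt{s^2+\tau^2}\,(v+\varepsilon u)\quad\text{for all large }r.
\end{equation}
Adding $\rho-s$ times \eqref{up1} to \eqref{up2} bounds $\rho U+\tau V$ on $\cN_r$ by $h_r+3\sigma\varepsilon u$.

\smallskip
\noindent\textbf{Step II: one block.} Choose $I\subseteq\cN_r$ of diameter at most $N/d$ with $|I|\ge|\cN_r|/d$. Let $(a,b)$ attain the maximum that defines $H(u-\varepsilon u,v-\varepsilon u)$, and put $K=\sqrt u$. Define
$$W_n=e^{aU(n)+bV(n)-(a^2+b^2)/2}\,\one\bigl\{|U(n)-a|\le K,\ |V(n)-b|\le K\bigr\}$$
and $Z_r=|I|^{-1}\sum_{n\in I}W_n$. If $Z_r>0$, then
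\begin{equation}\label{low}
\max_{n\in\cN_r}\bigl(\rho U(n)+\tau V(n)\bigr)\ge h_r-2\sigma\varepsilon u-2\sigma K.
\end{equation}
We have $W_n\le N^{O(1)}$. So the complement of the event in Lemma \ref{lem:lap} contributes $o(1)$ to all the moments below. Only $O(N^2)$ admissible polynomials will be needed.

Without its indicator, $W_n$ has integral $1+o(1)$ over $\mathcal G_N$, by \eqref{orth}. The bound $\one\{U(n)-a>K\}\le e^{K(U(n)-a)-K^2}$ shows that the region $U(n)-a>K$ contributes $O(e^{-K^2/2})$. The other three excluded regions are treated in the same way. Hence $\E W_n\to1$ uniformly, and
\begin{equation}\label{first}
\E Z_r\to1.
\end{equation}

Since $K=o(u)$ and $v\ge u$, bounding one factor by its supremum gives
$$\E W_n^2\le2e^{(a^2+b^2)/2+K(a+b)}\le2e^{(v-\varepsilon u/2)^2/2}\le2r^{1-\varepsilon/2}|\cN_r|.$$
For distinct $n,m\in I$, we bound only the factor $e^{aU(m)-a^2/2}$ by its supremum on the window. What remains involves $U(n),V(n),V(m)$, which are orthonormal up to $O(1/N)$. So Lemma \ref{lem:lap} gives
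$$\E W_nW_m\le2e^{a^2/2+Ka}\le2r^{1-\varepsilon/2}.$$
Therefore
\begin{equation}\label{second}
\E Z_r^2=O(r^{1-\varepsilon/2}).
\end{equation}

\smallskip
\noindent\textbf{Step III: infinitely many blocks.} Put $r_i=\lfloor i^{1+\varepsilon/8}\rfloor$ and $\cF_i=\sigma(x_j:j\le2N_{r_i})$. Then $Z_{r_i}$ is $\cF_i$-measurable. Write $r=r_i$, $N=N_r$ and $M=2N_{r_{i-1}}$. We have
$$M/N\le2^{1-(r_i-r_{i-1})}=o(1/\log r).$$
Replace the $x_j$ with $j>M$ by independent copies, and mark the resulting quantities with primes. Then $\E\bigl(\E[Z_r\mid\cF_{i-1}]^2\bigr)=\E Z_rZ_r'$.

For $n\in I$, every monomial of $V(n)$ contains an index at least $n/d$, because its alternating sum is a nonzero multiple of $n$. So $\E[V(n)\mid\cF_{i-1}]=0$. By \eqref{mart}, $\E[U(n)\mid\cF_{i-1}]$ has variance $O(M/N)$. Since $a^2\le2\log r$, for all $n,m\in I$ the variable
$$aU(n)+bV(n)+aU'(m)+bV'(m)$$
has variance $2(a^2+b^2)+o(1)$. After division by $\sqrt{\log N}$, it is admissible in the original variables and their copies. Lemma \ref{lem:lap} now gives $\E Z_rZ_r'\le1+o(1)$. Together with \eqref{first}, this shows that $\E[Z_r\mid\cF_{i-1}]\to1$ in $L^2$.

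By \eqref{second}, $\E[Z_r^2\mid\cF_{i-1}]\le r^{1-\varepsilon/4}$ with probability tending to one. The conditional Cauchy--Schwarz inequality therefore gives
$$\Prob(Z_{r_i}>0\mid\cF_{i-1})\ge p_i:=\tfrac14r_i^{-1+\varepsilon/4}$$
on events $B_i$ with $\Prob(B_i)\to1$. We have $\sum p_i=\infty$, and the ratio $\sum_{i\le l}p_i\one_{B_i}/\sum_{i\le l}p_i$ tends to one in $L^1$. So the sum of the conditional probabilities diverges almost surely. By L\'evy's conditional Borel--Cantelli lemma, \eqref{low} holds for infinitely many $r$, almost surely.

Combining this with Step I and \eqref{dec}, and letting $\varepsilon\to0$ along a sequence, proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In both cases $r\asymp\log n$ for $n\in\cN_r$. For the set of all integers, $|\cN_r|\asymp n$. For the second set, $|\cN_r|\asymp(\log n)^{1/\alpha-1}$. Substitute these into $h_r$.
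\end{proof}

\section{Proof of Theorem \ref{thm:esd}}\label{sec:esd}

For $1\le k<n/2$ put
$$Y_k=\sqrt{\frac2n}\sum_{j=1}^nx_j\Bigl(\cos\frac{2\pi jk}n,\ \sin\frac{2\pi jk}n\Bigr)\in\mathbb R^2.$$
The spectrum is known explicitly \cite{BM}.

\begin{result}\label{res:eig}
The eigenvalues of $RC_n$ are $\pm|Y_k|/\sqrt2$ for $1\le k<n/2$, together with $n^{-1/2}\sum_jx_j$ and, if $n$ is even, $n^{-1/2}\sum_j(-1)^{j-1}x_j$.
\end{result}

By Lemma \ref{lem:mom}, for each $\varepsilon>0$ all eigenvalues are at most $n^\varepsilon$ in modulus with overwhelming probability. For a function $f$ on $[0,\infty)$, let $\|f\|$ be its norm in $L^2(e^{-t}dt)$, and put
$$X_n(f)=\frac{\Tr f(RC_n^2)-n\int_0^\infty f(t)e^{-t}dt}{2\sqrt{n\log n}}.$$
By Result \ref{res:eig}, uniformly in $x$ and up to $o(1)$,
\begin{equation}\label{delta}
\Delta_n(x)=X_n(\one_{[0,x^2]})\ \text{ for }x\ge0,\qquad\Delta_n(x)=-X_n(\one_{[0,x^2)})\ \text{ for }x<0.
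\end{equation}
By \eqref{mart} and Doob's inequality in $L^4$, the maximum of $|U_1|$ on $[2^j,2^{j+1}]$ exceeds $\varepsilon\sqrt j$ with probability $O(j^{-2})$. Hence
\begin{equation}\label{L1}
X_n(L_1)\to0\quad\text{almost surely.}
\end{equation}
The next lemma lets us replace indicators by polynomials. Its proof follows that of the theorem.

\begin{lemma}\label{lem:approx}
There is an absolute constant $C$ such that, for every real polynomial $f$ and $0<\delta<1$, almost surely,
$$\limsup_{n\to\infty}\,\sup_I|X_n(\one_I-f)|\le C\delta.$$
The supremum is over all intervals $I\subseteq[0,\infty)$ with $\|\one_I-f\|\le\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:esd}]
We have $h_r=\tau\sqrt{2\log|\cN_r|}+O(\sqrt{\log\log N_r})$ and
$$\limsup_r\frac{\log|\cN_r|}{\log N_r}=\gamma.$$
Apply Theorem \ref{thm:env} to $\cN$, and also to the union of a sequence of blocks along which this ratio tends to $\gamma$. By Lemma \ref{lem:split}, the two centrings of the trace differ by $O(1)$. So, for $f=\sum_{k=2}^dc_kL_k$,
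\begin{equation}\label{scalar}
\limsup_{n\in\cN}X_n(f)=\Bigl(\gamma\sum_{k=2}^d(1-\beta_k)c_k^2\Bigr)^{1/2}\quad\text{almost surely.}
\end{equation}

Put $z_k(n)=X_n(L_k)/\sqrt{1-\beta_k}$, and apply \eqref{scalar} to all rational coefficient vectors. It follows that $(z_2(n),\ldots,z_d(n))$ is bounded, that its limit points lie in the ball of radius $\sqrt\gamma$, and that they include the whole boundary sphere. Following Finkelstein \cite{F}, we project from one dimension higher and see that they fill the ball. By a diagonal argument, $(z_k(n))_{k\ge2}$ is relatively compact for coordinatewise convergence, with limit set $\{z:\sum z_k^2\le\gamma\}$.

Consider a subsequence along which $z_k(n)\to z_k$ for every $k$. For rational $t\geq0$, apply Lemma \ref{lem:approx} to the partial sums of the Laguerre series of $\one_{[0,t]}$. With \eqref{L1}, this gives
$$X_n(\one_{[0,t]})\to\sum_{k\ge2}z_k\sqrt{1-\beta_k}\,\psi_k(\sqrt t).$$
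By Lemma \ref{lem:approx} with $f=0$, eventually $|X_n(\one_I)|\le2C\delta$ for all intervals with $\int_Ie^{-t}dt\le\delta^2$. The increment of the limit over such an interval is at most $\delta$, by Bessel's inequality. So the convergence is uniform in $t$, for both $[0,t]$ and $[0,t)$. Only countably many null sets have been discarded. The first assertion now follows from \eqref{delta}, and the second by maximizing over $\mathcal K$.
\end{proof}

The entries may be lattice valued, so we first treat functions with bounded Fourier support. Let $Z$ be a standard Gaussian vector in $\mathbb R^2$.

\begin{lemma}\label{lem:band}
Fix $A\ge1$. Let $\ell\le(\log n)^2$ be a positive even integer, and suppose that
$$1\le K\le\frac{\sqrt n}{\ell(\log n)^{1/5}},\qquad n^{-1/16}\le s\le A.$$
Let $g=g_0+P$ be a real radial function on $\mathbb R^2$. Here $P$ is a real polynomial with degree and coefficients bounded by $A$, and $g_0(y)=\int_{|\xi|\le K}e^{i\xi\cdot y}\mu(d\xi)$, where $|g_0|\le A$ and $\mu$ has total variation at most $n^A$. Suppose that
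$$\E g(Z)=\E|Z|^2g(Z)=0,\qquad\E g(Z)^2\le s^2.$$
Then, for all large $n$, uniformly in these data and in $\lambda\ge2$,
$$\Prob\Bigl(\Bigl|\sum_kg(Y_k)\Bigr|>\lambda\Bigr)\le\Bigl(\frac{12s\sqrt{n\ell}}\lambda\Bigr)^\ell+n^{-6}.$$
\end{lemma}

\begin{proof}
Averaging over rotations shows that $g(Z)$ is orthogonal to all polynomials of degree at most three. We make two replacements. Each $x_i$ is replaced by the standardization of $x_i\one\{|x_i|\le n^{1/4}\}$, and each coordinate $y$ in $P$ is replaced by $n\sin(y/n)$.

With overwhelming probability, the first replacement moves every $Y_k$ by less than any fixed power of $1/n$. The second changes $g(y)$ by $O(n^{-2}(1+|y|)^{A+2})$. So the sum changes by less than one with overwhelming probability. We keep the same notation. It suffices to prove
\begin{equation}\label{goal}
\E\Bigl(\sum_kg(Y_k)\Bigr)^\ell\le\bigl(6s\sqrt{n\ell}\bigr)^\ell.
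\end{equation}
Now $g$ is the Fourier transform of a measure on $\{|\xi|\le K\}$ of total variation $n^{O(1)}$. It satisfies $|g(y)|\le C(1+|y|)^A$, and $g(Z)$ has changed by $O(n^{-2})$ in $L^2$.

Take distinct $k_1,\ldots,k_m$ and positive integers $p_j$ with $\sum p_j=\ell$. We claim that
\begin{equation}\label{prod}
\Bigl|\E\prod_{j=1}^mg(Y_{k_j})^{p_j}\Bigr|\le3\prod_{j=1}^ma_{p_j},
\end{equation}
where $a_1=sn^{-1/2}$, $a_2=2s^2$, and $a_p=n^{p/20}$ for $p\ge3$.

The characteristic function of $(Y_{k_1},\ldots,Y_{k_m})$ at $\xi=(\xi_1,\ldots,\xi_m)$ is $\varphi(\xi)=\prod_{l\le n}\E e^{i\zeta_lx_l}$. The $\zeta_l$ are linear in $\xi$, and
$$\sum_l\zeta_l^2=\xi\cdot\xi,\qquad|\zeta_l|\le\sqrt{2/n}\sum_j|\xi_j|.$$
For complex $|\zeta|\le n^{-1/4}$ we have $\E e^{i\zeta x_l}=\exp(-\zeta^2/2+O(|\zeta|^3))$. Hence $G(\xi)=e^{\xi\cdot\xi/2}\varphi(\xi)$ is bounded by $2$ on the complex polydisc of radius $R=n^{1/7}$.

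Let $G_D$ be the Taylor polynomial of $G$ of total degree $D=\lceil(\log n)^4\rceil$. For real $\xi$ with $\sum|\xi_j|\le\ell K$,
\begin{equation}\label{taylor}
\bigl|\varphi(\xi)-e^{-|\xi|^2/2}G_D(\xi)\bigr|\le2^{1-D}.
\end{equation}
If all coordinates of $\xi$ are at most $R/2$ in modulus, this follows from Cauchy's estimates. Otherwise $|\xi|>R/2$. The $\zeta_l$ are real and $o(1)$, so $|\varphi(\xi)|\le e^{-|\xi|^2/4}$. Also $|G_D(\xi)|\le2(D+1)(2|\xi|/R)^D\le e^{|\xi|^2/4}$. Both terms in \eqref{taylor} are then at most $e^{-R^2/16}$.

Integrate \eqref{taylor} against the product of the measures that represent the $g^{p_j}$. The error is at most $n^{O(\ell)}2^{1-D}\le n^{-\ell}\le\prod a_{p_j}$. The coefficients of $G_D$ of degree $j$ are at most $2R^{-j}$. The Hermite polynomials satisfy $\E e^{i\xi\cdot Z}\mathrm{He}_\alpha(Z)=(i\xi)^\alpha e^{-|\xi|^2/2}$ for $\xi\in\mathbb R^2$. So the main term is at most $2\prod_j\Sigma_{p_j}$ in modulus, where
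$$\Sigma_p=\sum_{|\alpha|\le D}R^{-|\alpha|}\bigl|\E\,g(Z)^p\mathrm{He}_\alpha(Z)\bigr|.$$
Put $\theta=\sqrt D/R$. Since $\|\mathrm{He}_\alpha(Z)\|_2\le D^{|\alpha|/2}$, we obtain
$$\Sigma_1=O(n^{-2}+\theta^4s),\qquad\Sigma_2\le s^2+O(\theta),\qquad\Sigma_p\le(Cp^A)^p.$$
The first bound uses the orthogonality to cubic polynomials. Thus $\Sigma_p\le a_p$ for $p\le\ell$ and large $n$, and \eqref{prod} follows.

Expand the left side of \eqref{goal} over the partitions of $\{1,\ldots,\ell\}$. By \eqref{prod} and the exponential formula, for every $t>0$ it is at most
$$3\,\ell!\,t^{-\ell}\exp\Bigl(\frac n2\sum_{p\ge1}\frac{a_pt^p}{p!}\Bigr).$$
Take $t=\sqrt\ell/(s\sqrt n)$. The terms $p=1,2$ in the exponent are $\sqrt\ell/2$ and $\ell/2$. The rest sum to $o(1)$, since $n^{1/20}t=o(n^{-1/3})$. So the moment is at most $4(e\ell/t)^\ell$, which gives \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
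Divide $[0,\infty)$ into $n$ intervals of equal measure for $e^{-t}dt$. Any interval lies between two unions of consecutive pieces whose measures differ by at most $2/n$. By monotonicity, it suffices to treat the $O(n^2)$ such unions $I$ with $\|\one_I-f\|\le2\delta$.

Put $\chi(y)=\one_I(|y|^2/2)$. This is the indicator of an annulus whose finite boundary radii $R$ are at most $\sqrt{2\log n}$. Fix a nonnegative radial Schwartz function $\eta$ with integral one and Fourier support in the unit disc. Define
$$\eta_K(y)=K^2\eta(Ky),\qquad\omega_K(y)=\sum_R\bigl(1+K\bigl||y|-R\bigr|\bigr)^{-3}.$$
A shift of $y$ by $z$ changes $\omega_K$ by a factor at most $(1+K|z|)^3$. Since $\eta$ decays rapidly and $|Z|$ has a bounded density,
$$|\chi-\chi*\eta_K|\le C\omega_K,\qquad\omega_K*\eta_K\asymp\omega_K,\qquad\E\,\omega_K(Z)=O(1/K).$$

Take $K_1=n^{1/4}$ and $K_2=\sqrt n(\log n)^{-1/4}$, and put
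$$g_1=\chi*\eta_{K_1}-f(|\cdot|^2/2),\qquad g_2=\chi*\eta_{K_2}-\chi*\eta_{K_1},\qquad g_3=\omega_{K_2}*\eta_{K_2}.$$
Then $\chi-f(|\cdot|^2/2)=g_1+g_2+O(g_3)$ pointwise. Write $S(g)=\sum_k(g(Y_k)-\E g(Z))$. The unpaired eigenvalues in Result \ref{res:eig} are negligible, and $n/K_2=o(\sqrt{n\log n})$. So, almost surely and uniformly in $I$,
\begin{equation}\label{three}
|X_n(\one_I-f)|\le\frac{|S(g_1)|+|S(g_2)|+C|S(g_3)|}{\sqrt{n\log n}}+o(1).
\end{equation}

Subtract from each $g_i$ its Gaussian orthogonal projection on the span of $1$ and $|y|^2$. The coefficients of this projection are bounded. By \eqref{L1}, the right side of \eqref{three} changes by $o(1)$. Each convolution above is the Fourier transform of a measure of total variation $O(n\log n)$, so Lemma \ref{lem:band} now applies.

For $g_1$ take $K=K_1$, $s=3\delta$, $\ell=2\lceil3\log n\rceil$ and $\lambda=12es\sqrt{n\ell}$. The variables $g_2(Z)$ and $g_3(Z)$ are $O(n^{-1/8})$ in $L^2$. For them take $K=K_2$, $s=n^{-1/16}$, $\ell=100$ and $\lambda=\sqrt n$. In each case $|S(g_i)|\le\lambda$ except with probability $O(n^{-6})$. A union bound over $I$, the Borel--Cantelli lemma and \eqref{three} complete the proof.
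\end{proof}

\end{document}
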